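# A Network in Which Imperfect Empirical Coordination Saves 1/log(1/Δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical coordination subject to a fidelity criterion lets the joint type of the actions miss its target by $\Delta$ in expected total variation. We ask how much communication this tolerance can save. If one node sees the whole source and can reach every acting node, the saving is $O(\Delta\log(1/\Delta))$. We show that in general it is not bounded by any power of $\Delta$. For an explicit seven-node network driven by three independent fair bits, with a deterministic target and explicit positive weights on the links, the least weighted sum rate drops by $(1+o(1))/\log_2(1/\Delta)$ as $\Delta\to0$. We also find the second-order term, which oscillates in $\log(1/\Delta)$. The converse combines the polynomial Freiman–Ruzsa theorem with Kneser's theorem for products of codes.

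## I. Introduction

Nodes that must act together have to communicate, and they can say less if they may deviate from the prescribed behavior. We study the exchange rate between the two when the permitted deviation is small.

Cuff *et al.* [1] defined empirical coordination by requiring the joint type of the actions to converge to a target distribution. Following Kramer and Savari [2], Mylonakis, Stavrou and Skoglund [3] required only that the expected total variation from the target be at most $\Delta$. They called the two notions *perfect* and *imperfect* coordination. They showed that imperfect coordination amounts to perfect coordination with some distribution within distance $\Delta$ of the target. This identifies the right codes, but it tells us how much is saved only in networks whose coordination capacity region is already known.

For general networks, Gu and Effros [4] proved that rate regions are continuous in the distortion. Quantitative bounds come from repairing the errors of an imperfect code. A node that can locate the errors lists them at rate $O(\Delta\log(1/\Delta))$. If a receiver wants a source, or a linear function of the sources, parity checks repair its errors at a rate of the same order (see, e.g., [5], [6]). For two interacting nodes and an arbitrary function, Dagan *et al.* [7] bounded the information complexity saved by an error probability $\Delta$ by $O(h(\sqrt\Delta))$, where $h$ is the binary entropy function. All these bounds are power laws, which suggests that in any fixed finite network a small tolerance is worth very little.

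In this paper, we show that no power law holds in general. We give a fixed network and a fixed weighted sum of its rates for which the saving is asymptotic to $1/\log(1/\Delta)$. Hence some rate vectors that suffice for tolerance $\Delta$ do not suffice for perfect coordination, even after adding $c/\log(1/\Delta)$ to *every* link, where $c>0$ is a constant. We know of no earlier finite network with a saving proved to exceed every power of $\Delta$. Our bounds also determine the second-order term, and its oscillation rules out a finite-letter formula for the region of this network. Obstructions to such formulas are known in other models, through undecidability [8], [9] and through tame geometry [10], [11].

The code uses short inner blocks, which are known to help in other distributed problems [12]. The converse is a robust, nonlinear form of the principle that coordinatewise products of codes correct errors poorly [13]. It rests on the theorem of Gowers, Green, Manners and Tao [14], on the equivalence of slice rank and analytic rank [15], [16], [17], and on the Kneser theorem of Mirandola and Zémor [18]. One step uses the area identity for erasure channels [19].

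## II. Definitions

In this section, we state the definitions of [1], [3] for a general network and then specify our set-up. Logarithms are to base 2. Sums and products of binary vectors are taken coordinatewise over $\mathbb F_2$, and $\bar s$ is the complement of $s$.

**Definition 1 (Network).** A network consists of a finite ordered set of nodes, a finite set of links, and a distribution $p_0$ on a finite alphabet. Nature draws $\Omega_1,\dots,\Omega_n$ i.i.d. from $p_0$. Each node observes a fixed, possibly constant, function of each $\Omega_i$. A link carries one message from a node to one or more later nodes. Some nodes produce actions in finite alphabets, and $Y\in\mathcal Y$ denotes the tuple of all actions. A target is a distribution $p(\omega,y)=p_0(\omega)p(y|\omega)$.

**Definition 2 (Coordination code [1]).** A code of length $n$ and rate vector $R=(R_e)$ assigns to each link $e$ a message with at most $2^{nR_e}$ values. Each message and each action sequence is a function of the observations and incoming messages of the node that produces it.

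**Definition 3 (Rate-distortion-coordination region [3]).** Let $P_{\Omega^n,Y^n}$ be the joint type of the source and the actions. The pair $(R,\Delta)$ is achievable if, for all large $n$, some code of length $n$ and rate vector $R$ satisfies
$$\mathbb E\,\|P_{\Omega^n,Y^n}-p\|_{TV}\le\Delta .$$
The region $\mathcal R$ is the closure of the set of achievable pairs, and $\mathcal R(\Delta)=\{R:(R,\Delta)\in\mathcal R\}$.

The set $\mathcal R(0)$ is the rate region for perfect coordination. By time sharing, $\mathcal R$ is convex.

**Definition 4 (Repair cost).** The repair cost of a network and a target is
$$r(\Delta)=\inf\{r\ge0: R+(r,\dots,r)\in\mathcal R(0)\text{ for all }R\in\mathcal R(\Delta)\}.$$

**Definition 5 (The network $\mathcal N$).** The source is a triple $(S,X,T)$ of independent fair bits. There are five messages $M_1,\dots,M_5$, of rates $R_1,\dots,R_5$. The nodes and the deterministic target are as follows.

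| Node | Observes | Receives | Sends | Target action |
|---|---|---|---|---|
| 0 | $(S,X)$ | | $M_3,M_4,M_5$ | |
| 1 | $S$ | | $M_1$ | |
| 2 | $X$ | $M_1$ | $M_2$ | |
| 3 | | $M_2,M_3$ | | $(S,SX)$ |
| 4 | | $M_2,M_4$ | | $(S,\bar SX)$ |
| 5 | | $M_2,M_5$ | | $S+X$ |
| 6 | $(S,T,TSX)$ | $M_2$ | | $SX$ |

Thus a cascade of two encoders feeds a common message to four receivers. Three of them also hear from a helper. The fourth knows $S$, sees $SX$ with half of its symbols erased, and must fill in the erasures. If only point-to-point links are wanted, $M_2$ can be sent to a relay whose outgoing links are free.

## III. Main result

In this section, we determine what a small tolerance saves in $\mathcal N$. Put $K=10^6$ and
$$w(R)=(2K-1)R_1+(3K+1)R_2+2K(R_3+R_4+R_5),$$
$$J(\Delta)=\min_{R\in\mathcal R(\Delta)}w(R).$$

In the achievability part, the encoders group the time instants into blocks of size $d$ on which $S$ is constant. From each block they withhold one bit of $S$ and one bit of $X$. This lowers $w$ by $1/d$. Node 6 errs only when an entire block is erased, which has probability $2^{-d}$.

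The converse part says that these rare errors cannot be repaired cheaply. Intuitively, node 2 does not know which withheld bits of $X$ node 6 has seen, so it cannot choose useful parity checks. To cover all codes, we show that any code with small $w$ is close to one that withholds almost independent bits on disjoint blocks. We then show that node 6 can do little better than guess on a typical erased block.

Let $\Lambda_d$ be the affine function with $\Lambda_d(2^{-d-2})=1/d$ and $\Lambda_d(2^{-d-3})=1/(d+1)$, that is,
$$\Lambda_d(x)=\frac{d-1+2^{d+3}x}{d(d+1)} .$$

**Theorem 1.** *For the network $\mathcal N$ and the weights $w$, we have $J(0)=8K+1$. For every integer $d\ge10$ and every $\Delta\in[2^{-d-3},2^{-d-2}]$,*
$$\Lambda_d(\Delta)\le J(0)-J(\Delta)\le\Lambda_d(\Delta)+\frac5{d^3}+6K\big(h(\Delta)+\Delta\big).\tag{1}$$
*In particular,*
$$J(0)-J(\Delta)=\frac{1+o(1)}{\log(1/\Delta)}\qquad\text{as }\Delta\to0 .$$

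**Remark 1.** All five weights are positive and all five rates may vary, so the effect does not come from slicing the region at a point of tangency. The constant $K$ is not optimized, and the result is of asymptotic interest. We do not claim that $1/\log(1/\Delta)$ is the slowest decay possible among all networks.

*Proof.* **Achievability.** Fix $d\ge2$. By ignoring fewer than $d$ positions, we may assume that $n=kd$. A *frame* is an ordered partition of $\{1,\dots,n\}$ into $k$ blocks of size $d$. A binary word *fits* a frame if it is constant on every block.

A word of weight $ud$ fits a uniformly random frame with probability
$$\binom ku\Big/\binom n{ud}\ \ge\ \frac{2^{-(n-k)h(u/k)}}{k+1}\ \ge\ \frac{2^{k-n}}{k+1}.$$
So it fits none of $n(k+1)2^{n-k}$ independent frames with probability at most $e^{-n}$. By the union bound, some list of that many frames contains a fitting frame for every word whose weight is divisible by $d$. Fix such a list.

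Node 1 changes fewer than $d$ ones of $S^n$ into zeros, by a fixed rule, to make the weight divisible by $d$. It sends the index of the first frame that the new word fits. Let $\sigma_j$ be the value of the new word on block $j$, and let $\xi_j$ be the first bit of $X^n$ in that block. Node 2 sends the index of the frame, together with the $n-k$ bits $X_i+\xi_j$ for the other positions $i$ of each block $j$.

Node 0 can compute the frame, $\sigma$ and $\xi$. It sends

- $\sigma$ and $(\xi_j:\sigma_j=1)$ to node 3;
- $\sigma$ and $(\xi_j:\sigma_j=0)$ to node 4;
- $\sigma+\xi$ to node 5.

With probability tending to one, the first two messages have at most $3k/2+o(n)$ bits. Nodes 3, 4 and 5 then act correctly except at the changed positions.

Node 6 recovers $X^n$ on a block whenever $T_iS_i=1$ for some $i$ in that block, and then it acts correctly there. Otherwise it outputs zeros on the block. In a block with no changed position, an error at $i$ therefore requires $S_i=X_i=1$ and $T=0$ throughout the block. The frame depends only on $S^n$, so the expected number of errors of node 6 is at most $n2^{-d-2}+d^2$.

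The distance between the joint type and $p$ is at most the fraction of positions with a wrong action, plus the distance between the source type and $p_0$. Hence
$$R^{(d)}=\Big(1-\frac1d,\ 2-\frac2d,\ \frac3{2d},\ \frac3{2d},\ \frac1d\Big)\in\mathcal R(2^{-d-2}),\qquad w(R^{(d)})=8K+1-\frac1d .\tag{2}$$
Time sharing between $d$ and $d+1$ gives $J(\Delta)\le8K+1-\Lambda_d(\Delta)$ on the stated interval. Letting $d\to\infty$ in (2) gives $J(0)\le8K+1$.

**Converse.** From now on $S,X,T$ denote sequences of length $n$. Consider a code of rate vector $R$ whose expected total variation is at most $\Delta<1/2$. The target gives no mass to wrong actions, so the expected fraction of positions with a wrong action is at most $\Delta$.

Let $M=(M_1,M_2)$. Each event $\{M=\mu\}$ is the intersection of an event about $S$ and an event about $X$. Thus $S$ and $X$ are independent given $M$. Put
$$a=H(X|M),\qquad b=H(S|M)=H(S|M_1),\qquad c=H(S|M_2)\ge b,$$
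and define the nonnegative quantities
$$\begin{aligned}P&=H(SX|S,M)+H(\bar SX|S,M)-a,\\ Q&=2H(S+X|M)-a-b .\end{aligned}$$

Since $M_1$ is a function of $S$, we have $H(X|S,M_2)=a$. Therefore
$$nR_1\ge H(M_1)=n-b,\qquad nR_2\ge H(M_2)=2n-a-c .$$
The target actions of nodes 3, 4 and 5 take at most three values each. With $\phi=h(\Delta)+\Delta$, Fano's inequality gives
$$\begin{aligned}
nR_3&\ge H(S,SX|M_2)-n\phi=c+H(SX|S,M)-n\phi,\\
nR_4&\ge H(S,\bar SX|M_2)-n\phi=c+H(\bar SX|S,M)-n\phi,\\
nR_5&\ge H(S+X|M)-n\phi .
\end{aligned}$$
Adding the five bounds with their weights, we obtain
$$\begin{aligned}n\,w(R)&\ge(8K+1)n+(K-1)(c-b)-a+2KP+KQ-6Kn\phi\\&\ge(8K+1)n-\big[a-K(P+Q)\big]-6Kn\phi .\end{aligned}\tag{3}$$

Given $M=\mu$, the sequence $T$ is uniform and independent of $(S,X)$, and the action of node 6 is a function of $(S,T,TSX)$. We apply Lemma 4 of the Appendix for each $\mu$ and average. Since $\Lambda_d$ is affine and increasing, for every $d\ge10$,
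$$a-K(P+Q)\le n\Big(\Lambda_d(\Delta)+\frac5{d^3}\Big)+10^5 .\tag{4}$$

Insert (4) in (3), divide by $n$ and let $n\to\infty$. The resulting bound is continuous in $(R,\Delta)$, so it passes to the closure. For all $0\le\Delta<1/2$ and $d\ge10$ we get
$$J(\Delta)\ge8K+1-\Lambda_d(\Delta)-\frac5{d^3}-6K\big(h(\Delta)+\Delta\big).$$
Taking $\Delta=0$ and $d\to\infty$ gives $J(0)=8K+1$, and (1) follows. On the stated interval, $d=\log(1/\Delta)+O(1)$ and $1/(d+1)\le\Lambda_d(\Delta)\le1/d$. This gives the last claim. ∎

## IV. Examples

In this section, we compare $\mathcal N$ with the two-node and cascade networks of [3], and then draw a consequence of the second-order term. The first lemma records the standard repair argument, which covers both of those networks.

**Lemma 1.** *Suppose that one node observes the whole source and has a directed path to every acting node. Then, for every target and every $\Delta<1/2$,*
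$$r(\Delta)\le h(\Delta)+\Delta\log|\mathcal Y| .$$

*Proof.* Let $R\in\mathcal R(\Delta)$ and $\Delta<\Delta'<1/2$. Take a code with rates close to $R$ and expected total variation at most $\Delta'$. As in [3], its expected joint type $q$ has source marginal $p_0$, and $\|q-p\|_{TV}\le\Delta'$ by convexity. Maximal coupling gives a channel from $(\omega,y)$ to a new action $y'$ that turns $q$ into $p$ and changes the action with probability at most $\Delta'$.

The informed node simulates the code and applies this channel independently at each position. Over many repetitions of the code, the new joint type converges to $p$ in probability. The changes can be listed at any rate above $h(\Delta')+\Delta'\log|\mathcal Y|$, and the list is forwarded to all acting nodes. Fixing the random choices makes the code deterministic without increasing its expected total variation. Finally let $\Delta'\downarrow\Delta$. ∎

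The order of this bound is attained in the two-node network with a fair bit $X$ and target $Y=X$. There [3, Lemma 2] gives the least rate $1-h(\Delta)$, so $r(\Delta)=h(\Delta)$. The network $\mathcal N$ behaves very differently.

**Lemma 2.** *For the network $\mathcal N$ and $0<\Delta\le1/16$,*
$$r(\Delta)\ge\frac1{11K\log(1/\Delta)} .$$

*Proof.* Choose $d\ge2$ with $2^{-d-3}\le\Delta\le2^{-d-2}$. By (2), $R^{(d+1)}\in\mathcal R(\Delta)$. The weights sum to $11K$. If adding $r$ to every rate of $R^{(d+1)}$ gives a point of $\mathcal R(0)$, then $J(0)=8K+1$ forces $11Kr\ge1/(d+1)\ge1/\log(1/\Delta)$. ∎

The regions computed in [3] have single-letter formulas. More generally, consider any formula with finitely many auxiliary random variables on fixed finite alphabets and finitely many polynomial relations among rates, $\Delta$, probabilities and entropies. Allow unions and intersections over the auxiliary variables, closures and convex hulls. Every such formula describes a set that is first-order definable in the real exponential field $(\mathbb R,+,\cdot,<,\exp)$.

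**Lemma 3.** *For the network $\mathcal N$, fix $\theta\in[1/2,1]$ and let $\Delta=\theta2^{-d-2}$. Then*
$$\lim_{d\to\infty}\Big(\frac1{J(0)-J(\Delta)}-\log\frac1\Delta\Big)=\log\theta-2\theta .\tag{5}$$
*Consequently, the region $\mathcal R$ of $\mathcal N$ is not definable in the real exponential field.*

*Proof.* By (1),
$$J(0)-J(\Delta)=\frac{d-1+2\theta}{d(d+1)}+O(d^{-3}).$$
The reciprocal is $d+2-2\theta+O(1/d)$, while $\log(1/\Delta)=d+2-\log\theta$. This proves (5).

If $\mathcal R$ were definable, so would be the function of $\Delta$ inside the limit. The real exponential field is o-minimal [20], so every definable function on an interval $(0,\varepsilon)$ is monotone near $0$ [21, Ch. 3]. But (5) gives different limits for $\theta=1$ and $\theta=3/4$. ∎

## V. Appendix

Throughout the Appendix, $X$ and $S$ are independent random vectors in $\mathbb F_2^n$ with arbitrary distributions, and
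$$P=H(SX|S)+H(\bar SX|S)-H(X),\qquad Q=2H(S+X)-H(S)-H(X).$$
Both quantities are nonnegative. Our goal is the following inequality.

**Lemma 4.** *Let $T$ be uniform on $\mathbb F_2^n$ and independent of $(S,X)$. Let $\hat Z$ be a function of $(S,T,TSX)$, and put $\varepsilon=\frac1n\sum_i\Pr\{\hat Z_i\ne S_iX_i\}$. Then, for every integer $d\ge10$,*
$$H(X)\le10^6(P+Q)+n\Big(\Lambda_d(\varepsilon)+\frac5{d^3}\Big)+10^5 .$$

For a subspace $V\subseteq\mathbb F_2^n$, let $[X]_V$ be the coset of $V$ that contains $X$. Define
$$\delta_V(X)=\underbrace{H([X]_V)}_{\alpha}+\underbrace{\dim V-H(X\mid[X]_V)}_{\beta}=2H([X]_V)+\dim V-H(X).$$
Here $\alpha,\beta\ge0$ and $H(X)=\dim V+\alpha-\beta$. The quantity $\delta_V(X)$ is twice the entropic Ruzsa distance between $X$ and the uniform distribution on $V$. Likewise, $Q$ is twice the distance between $X$ and $S$.

We use three known results.

**(F1)** [14, Theorem 1.8] There is a subspace $V$ with $\delta_V(X)+\delta_V(S)\le11Q$.

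**(F2)** [17, Theorem 1.2] Let $f(u,v,z)$ be a trilinear form on a product of three finite-dimensional spaces over $\mathbb F_2$. Suppose that $f(u,v,\cdot)\equiv0$ for a fraction $2^{-\rho}$ of the pairs $(u,v)$. Then $f$ is a sum of at most $5\rho+4\log(\rho+1)+29\le11\rho+29$ terms, each a linear form in one argument times a bilinear form in the other two.

**(F3)** [18, Theorem 3.3 and Lemma 2.10] Let $V_0\subseteq\mathbb F_2^n$ be a nonzero subspace, and let $C$ be the span of the products $uv$ with $u,v\in V_0$. Then $C$ is a direct sum of at least $2\dim V_0-\dim C$ nonzero subspaces with disjoint supports. (The cited statements are applied on the support of $V_0$.)

For $s\in\mathbb F_2^n$, let $\kappa_V(s)$ be the rank of the map $v\mapsto[sv]_V$ on $V$. This map is linear in $s$, so $\kappa_V(s+s')\le\kappa_V(s)+\kappa_V(s')$. Since $V+sV=sV\oplus\bar sV$,
$$\kappa_V(s)=\dim sV+\dim\bar sV-\dim V .$$
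For fixed $s$, the pair $([X]_V,sX)$ leaves at most $2^{\dim V-\dim sV}$ possibilities for $X$. Hence $H(sX)\ge\dim sV-\beta$, and the same holds for $\bar s$. Adding these two bounds, subtracting $H(X)$ and averaging over $S$, we get, for every subspace $V$,
$$\mathbb E\,\kappa_V(S)\le P+\delta_V(X).\tag{6}$$

The next lemma finds the blocks.

**Lemma 5.** *There are disjoint nonempty sets $B_1,\dots,B_m\subseteq\{1,\dots,n\}$, with $m\ge0$, such that the span $A$ of their indicator vectors satisfies*
$$\delta_A(X)+\delta_A(S)\le220P+2431Q+290 .$$

*Proof.* Take $V$ from (F1). Let $S'$ be a conditionally independent copy of $S$ given $[S]_V$, and put $U=S+S'\in V$. Then
$$H(U)\ge H(S|S')=H(S\mid[S]_V)\ge\dim V-\delta_V(S).$$
By subadditivity and (6), $\mathbb E\,\kappa_V(U)\le2P+2\delta_V(X)$. Jensen's inequality gives
$$\log\sum_{u\in V}2^{-\kappa_V(u)}\ge H(U)-\mathbb E\,\kappa_V(U)\ge\dim V-2P-22Q .$$
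For each $u$, the fraction of $v\in V$ with $uv\in V$ is $2^{-\kappa_V(u)}$. Hence the fraction of pairs $(u,v)\in V^2$ with $uv\in V$ equals $2^{-\rho}$ for some $\rho\le2P+22Q$.

Consider $f(u,v,z)=\sum_iu_iv_iz_i$ on $V\times V\times V^\perp$. We have $f(u,v,\cdot)\equiv0$ exactly when $uv\in V$. By (F2), $f$ has a decomposition with $t\le11\rho+29$ terms. Let $V_0\subseteq V$ be the common kernel of the linear factors in $u$ and those in $v$. Let $N\subseteq V^\perp$ be the common kernel of the linear factors in $z$, and put $V_1=N^\perp$. Then
$$V_0\subseteq V\subseteq V_1,\qquad\dim V_1-\dim V_0\le t .$$
Since $f$ vanishes on $V_0\times V_0\times N$, the span $C$ of the products of pairs from $V_0$ lies in $V_1$.

Suppose that $V_0\ne0$. By (F3), $C$ splits into $q\ge2\dim V_0-\dim C$ nonzero summands with disjoint supports. If $m$ of them have dimension one, then $m+2(q-m)\le\dim C$. Thus
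$$m\ge4\dim V_0-3\dim C\ge\dim V_1-4t .$$
Each one-dimensional summand is spanned by the indicator of a set. These sets are our $B_1,\dots,B_m$, and $A\subseteq V_1$. If $V_0=0$, take $m=0$. The bound $m\ge\dim V_1-4t$ still holds.

Finally,
$$H([X]_A)\le H([X]_{V_1})+\dim V_1-m\le H([X]_V)+\dim V_1-m,$$
so
$$\delta_A(X)\le\delta_V(X)+(\dim V_1-\dim V)+(\dim V_1-m)\le\delta_V(X)+5t .$$
The same holds for $S$. The total is at most $11Q+10t\le220P+2431Q+290$. ∎

The next lemma shows that a small amount of redundancy cannot protect the bits picked out by an independent selector. We identify a binary vector with its support and write $x_+=\max(x,0)$.

**Lemma 6.** *Let $\xi$ and $\sigma$ be independent random vectors in $\{0,1\}^m$. For a fixed set $G$, let $g_j(G)$ be the least error probability in guessing $\xi_j$ from $\xi_{G\setminus\{j\}}$. Put $e_j=\mathbb E[\sigma_jg_j(\sigma)]$. Then*
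$$\sum_{j=1}^m\big(\tfrac14-e_j\big)_+^2\le4\big(2m-H(\xi)-H(\sigma)\big).$$

*Proof.* Write $D_\xi=m-H(\xi)$ and $D_\sigma=m-H(\sigma)$. We use the inequality $1-h(\frac12+x)\ge2x^2$.

Let $a_j(G)=\frac12-g_j(G)\in[0,\frac12]$. It is nondecreasing in $G$ and depends only on $G\setminus\{j\}$. By Fano's inequality and subadditivity of entropy, for every fixed $G$,
$$\sum_{j\notin G}2a_j(G)^2\le\sum_{j\notin G}\big(1-H(\xi_j|\xi_G)\big)\le D_\xi .\tag{7}$$

Let $W$ be an independent, uniformly random subset of $\{1,\dots,m\}$, and put $U=\sigma\cup W$. The event $j\notin W$ has probability $1/2$ and is independent of $(\sigma,U\setminus\{j\})$. Averaging (7) at $G=U$ therefore gives $\sum_j\mathbb E[(1-\sigma_j)a_j(U)^2]\le D_\xi$. With $\eta_j=\mathbb E[(1-\sigma_j)a_j(U)]$, it follows that
$$\sum_j\eta_j^2\le D_\xi .\tag{8}$$

Next we show that $U\setminus\{j\}$ says little about $\sigma_j$. Let $F_j$ consist of $W\setminus\{j\}$ and the bits $\sigma_i$ with $i\notin W\cup\{j\}$. Then $F_j$ determines $U\setminus\{j\}$.

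For $x\in[0,1]$, let $L_x$ be an independent set that contains each index independently with probability $x$. Define
$$\psi(x)=\sum_jH\big(\sigma_j\mid\sigma_{L_x\setminus\{j\}},L_x\big).$$
Order the indices by independent uniform times in $[0,1]$ and apply the chain rule. This gives $\int_0^1\psi(x)\,dx=H(\sigma)$. The function $\psi$ is nonincreasing and at most $m$, so $H(\sigma)\le\frac12m+\frac12\psi(\frac12)$. Hence
$$\sum_jH(\sigma_j|F_j)=\psi(\tfrac12)\ge m-2D_\sigma .$$
Put $\pi_j=\Pr\{\sigma_j=1|F_j\}$ and $\zeta_j=\mathbb E|\pi_j-\frac12|$. Since $2\zeta_j^2\le1-H(\sigma_j|F_j)$,
$$\sum_j\zeta_j^2\le D_\sigma .\tag{9}$$

Now $\sigma\subseteq U$, and $a_j(U)$ is a function of $F_j$. Therefore
$$\begin{aligned}e_j&\ge\mathbb E\big[\pi_j\big(\tfrac12-a_j(U)\big)\big]\\&=\tfrac12\mathbb E\pi_j-\eta_j-\mathbb E\big[(2\pi_j-1)a_j(U)\big]\\&\ge\tfrac14-\tfrac32\zeta_j-\eta_j .\end{aligned}$$
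By the Cauchy–Schwarz inequality, $(\frac14-e_j)_+^2\le\frac{13}4(\zeta_j^2+\eta_j^2)$. Summing and using (8) and (9) proves the lemma. ∎

The last ingredient compares the size of a block with the error that it causes.

**Lemma 7.** *Let $d\ge10$ and $\ell\ge1$ be integers, let $e\ge0$, and put $y=(\frac14-e)_+$. Then*
$$1\le\ell\Big(\Lambda_d(2^{-\ell}e)+\frac5{d^3}\Big)+64y^2 .$$

*Proof.* The claim is immediate if $y\ge1/8$, so assume that $e>1/8$. With $t=d-\ell$,
$$d(d+1)\big(\ell\Lambda_d(2^{-\ell}e)-1\big)=\ell\,(2^{t+3}e-2)-t(d+1).\tag{10}$$

Suppose that $t\ge3$. The right side of (10) is at least $\ell(2^t-2-t)-t(t+1)$. For $t\ge6$ this is nonnegative because $\ell\ge1$. For $t=3,4,5$ it equals $3\ell-12$, $10\ell-20$ and $25\ell-30$, respectively, and these are nonnegative because $\ell\ge5$.

Suppose that $t\le2$. At $e=1/4$, the right side of (10) equals
$$4d-14,\quad d-3,\quad0,\quad0,\quad d/2-1$$
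for $t=2,1,0,-1,-2$, respectively. For $t\le-3$ it is at least $\ell(d-1)-d(d+1)\ge d-3$. Thus $\ell\Lambda_d(2^{-\ell-2})\ge1$.

Since $\ell2^{-\ell}$ is nonincreasing on the positive integers and $\ell\ge d-2$, lowering $e$ from $1/4$ by $y$ reduces $\ell\Lambda_d(2^{-\ell}e)$ by
$$\frac{\ell\,2^{t+3}y}{d(d+1)}\le\frac{32y}d\le64y^2+\frac4{d^2}\le64y^2+\frac{5\ell}{d^3}.$$
This proves the claim. ∎

*Proof of Lemma 4.* Take the blocks and the space $A$ from Lemma 5, and put $D=\delta_A(X)+\delta_A(S)$. Call a block *pure* if $S$ is constant on it, and *mixed* otherwise. The coset $[S]_A$ determines which blocks are mixed, and their number is $\kappa_A(S)$. Let $m'=m-\kappa_A(S)$ be the number of pure blocks. By (6),
$$H(X)\le m+\delta_A(X)\le\mathbb Em'+P+2D .\tag{11}$$

Let $\Gamma$ consist of $[X]_A$, $[S]_A$, and the values of $X$ and $S$ on the mixed blocks. Each event $\{\Gamma=\gamma\}$ is the intersection of an event about $X$ and an event about $S$, so $X$ and $S$ remain independent given $\Gamma$.

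For a pure block $B_j$, let $\xi_j$ be the first bit of $X$ on it and $\sigma_j$ the value of $S$ on it. Given $\Gamma$, knowing $\xi$ is equivalent to knowing $X$, and knowing $\sigma$ is equivalent to knowing $S$. Given the two cosets, each mixed block reveals at most one bit of $X$ and one bit of $S$. Hence
$$H(\xi|\Gamma)\ge\mathbb Em'-\delta_A(X),\qquad H(\sigma|\Gamma)\ge\mathbb Em'-\delta_A(S).\tag{12}$$

Fix $\Gamma=\gamma$. Let $\varepsilon_\gamma$ be the conditional expected fraction of errors, let $e_j$ be as in Lemma 6 for the conditional laws of $\xi$ and $\sigma$, and let $\ell_j=|B_j|$.

Take a position $i$ in a pure block $B_j$. Condition further on a value of $\sigma$ with $\sigma_j=1$, and on a value of $T$ that vanishes on $B_j$. This does not change the law of $\xi$. Now $TSX$, and therefore $\hat Z_i$, is a function of $\xi_{\sigma\setminus\{j\}}$, while $S_iX_i$ equals $\xi_j$ plus a constant. So the conditional error probability at $i$ is at least $g_j(\sigma)$. The sequence $T$ vanishes on $B_j$ with probability $2^{-\ell_j}$. Summing over the positions of all pure blocks gives
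$$n\varepsilon_\gamma\ge\sum_j\ell_j2^{-\ell_j}e_j .\tag{13}$$

We now sum Lemma 7 over the pure blocks. The function $\Lambda_d$ has nonnegative coefficients and $\sum_j\ell_j\le n$. Thus (13) and Lemma 6 give
$$m'\le n\Big(\Lambda_d(\varepsilon_\gamma)+\frac5{d^3}\Big)+256\big(2m'-H(\xi|\Gamma=\gamma)-H(\sigma|\Gamma=\gamma)\big).$$
Averaging over $\gamma$ and using (11) and (12), we obtain
$$H(X)\le n\Big(\Lambda_d(\varepsilon)+\frac5{d^3}\Big)+P+258D .$$
By Lemma 5, $P+258D\le10^6(P+Q)+10^5$. ∎
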